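# Explosion in Nonparametric Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric Hamiltonian Monte Carlo (NP-HMC) samples from the posterior of a probabilistic program by adding coordinates to a Hamiltonian system whenever its trajectory asks for them. We show that one trajectory can ask for infinitely many, even if the program terminates almost surely and the dynamics are exact. We study this *explosion* for programs that branch on discrete random choices. If $u_n$ is the posterior probability that a trace is longer than $n$, then $\sum_n 1/(n^2u_n)=\infty$ rules out explosion, and no weaker bound on the tail does. For purely discrete programs, explosion occurs exactly when the diverging runs have positive capacity. The main tool is a comparison theorem: replacing the momenta of the branching coordinates by Poisson clocks changes Dirichlet forms and hitting probabilities over a short trajectory by at most universal constant factors. We also show that trimming unused coordinates can cause explosion, and that the published `extend` subroutine can diverge on a program whose running time has all moments.

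## 1 Introduction

A program in a universal probabilistic programming language may draw an unbounded number of samples, so its posterior lives on traces of varying length. NP-HMC (Mak et al., 2021) brings Hamiltonian Monte Carlo to such programs. It simulates a particle in finitely many dimensions and adds a dimension whenever the program needs another sample at the particle's position. The hypothesis meant to stop this process is almost-sure termination of the program.

That hypothesis concerns one random trace, whereas a trajectory passes through a continuum of them. The reflective variant of NP-HMC must follow every change of branch along the way, and the other variants see more of these changes as the step size decreases. The diverging runs form a null set, but a curve can hit a null set. So it is not clear that there is a finite-dimensional trajectory for the integrators to approximate.

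In this paper, we ask when a trajectory stays finite-dimensional. We consider programs whose control flow depends on discrete choices and whose weight depends smoothly on any number of real parameters. We prove a sharp integral test on the posterior trace length (Theorem 9). A finite mean is enough, and so is a tail of order $(\log n)/n$, but a tail of order $(\log n)^{1+\delta}/n$ is not. For discrete programs we give a necessary and sufficient condition (Theorem 8). Both results rest on a two-sided, dimension-free comparison with a sampler driven by Poisson clocks (Theorem 6). All three hold with and without the trimming heuristic of Mak et al., which their correctness proof does not cover.

**Notation.** We write $\mu(f)$ for $\int f\,\mathrm d\mu$ and $\mathbf 1\{\cdot\}$ for an indicator. For a random variable $X$, we put $\|X\|=(\mathbb EX^2)^{1/2}$. The relation $\asymp$ means equality up to constant factors.

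## 2 Discretely Branching Models

A function on finite traces is *tree representable* if no trace in its support has a proper prefix in its support (Mak et al., 2021). We work with the following class of such functions.

Cut the circle $\mathbb R/\mathbb Z$ into finitely many arcs, at least two, indexed by an alphabet $A$. Arc $a$ has length $\lambda_a>0$, and $\lambda:=\min_a\lambda_a$. The endpoints of the arcs are called *walls*. The $i$-th coordinate of a trace is a pair of a *seed* $q_i$ on the circle and a real number $y_i$. Under the prior these are all independent, with $q_i$ uniform and $y_i$ standard normal. The *letter* $x_i\in A$ is the arc containing $q_i$.

**Definition 1.** A ***model*** consists of a prefix-free set $C$ of nonempty words over $A$, called *branches*, and a function $w_c:\mathbb R^{|c|}\to(0,\infty)$ for each $c\in C$. Its density is $w_c(y)$ on traces whose letters spell $c$, and zero on all other traces. The model is ***discrete*** if each $w_c$ is constant, and ***unweighted*** if each $w_c$ equals $1$.

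If a sequence of letters $x$ has a prefix $c\in C$, put $\tau(x):=|c|$ and $w(x,y):=w_c(y_1,\dots,y_{|c|})$. Otherwise put $\tau(x):=\infty$ and $w(x,y):=0$. Coordinate $i$ is *read* if $i\le\tau(x)$. An infinite sequence with $\tau=\infty$ is *diverging*.

**Assumption.** Throughout, the model satisfies the following.

1. The integral of $w$ under the prior is finite.
2. Each $w_c$ is bounded and twice continuously differentiable. No uniformity in $c$ is required.
3. The diverging sequences have prior probability zero.

The posterior $\nu$ is the probability measure on infinite sequences whose density with respect to the prior is proportional to $w$. We put
$$u_n:=\nu(\tau>n).$$

*Remark 2.* Models include recursive programs that branch on coins or dice with finitely many constant probabilities. Other branching probabilities, including those that depend on real parameters, can be expressed by tossing fair coins and moving the probability into $w_c$. By *fair coins* we mean two arcs of length $1/2$. Tests on real-valued samples are excluded; Section 5 shows that no tail condition can handle them.

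## 3 The Nonparametric Hamiltonian Flow

**Idea.** Assumption 3 is useful only if the unread coordinates keep their prior law as they move. In the original integrator they do not, and this already causes non-termination.

**Example 3.** Let $c$ be the median of $|\mathcal N(0,1)|$. Consider the program without observations that draws standard normals $q_1,q_2,\dots$, computes $W_n=\sum_{i\le n}\operatorname{sign}(|q_i|-c)$, and stops as soon as $W_n<n^{3/4}$. By Hoeffding's inequality, it draws more than $n$ samples with probability at most $e^{-\sqrt n/2}$. It satisfies Assumptions 1–3 of Mak et al. (2021).

Start their Algorithm 1 from a trace of length one, with any step size and at least two leapfrog steps. The gradient vanishes, so with positive probability $q_1$ first leaves $[-c,c]$ at the second step. Then `extend` (their Algorithm 3) is called with a time $t>0$, and appends independent $\mathcal N(0,1+t^2)$ positions.

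Now $W$ has positive drift, so $\inf_n(W_n-n^{3/4})>-\infty$ almost surely. Requiring a long enough initial run of upward steps shows that $W_n\ge n^{3/4}$ for all $n$ with positive probability. On this event `extend` never returns, contrary to the termination claim in that paper. The variant in their Appendix B.3, which draws the *current* position from the prior, is not affected.

We therefore build the prior into the motion and simulate it exactly. The result is an idealised version of their discontinuous variant, NP-DHMC.

**Truncations.** Fix $n$ with $u_n<1$. The ***level-$n$ flow*** uses $n$ coordinates. Seed $q_i$ has a Laplace momentum $p_i$, and $y_i$ has a Gaussian momentum $v_i$. The Boltzmann distribution $B_n$ has density proportional to
$$w(x,y)\exp\Big(-\sum_{i\le n}|p_i|-\tfrac12|y|^2-\tfrac12|v|^2\Big),\qquad x\in A^n.$$
We write $z=(x,y,v)$, and $\pi_n$ for the law of $z$ under $B_n$.

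Between collisions,
$$\dot q_i=\operatorname{sign}(p_i),\qquad \dot y=v,\qquad \dot v=-y+\nabla_y\log w(x,y).$$
Let $\Phi_s$ be the resulting motion of $z$ with $x$ held fixed. By Assumption 2 and conservation of energy, it exists for all time. It preserves $\pi_n$.

A *collision* occurs when a seed $q_i$ reaches a wall. Let $x'\in A^n$ be the letters on the far side, and let $\Delta=\log w(x,y)-\log w(x',y)$. If $|p_i|>\Delta$, the seed crosses and $|p_i|$ decreases by $\Delta$. Otherwise $p_i$ changes sign. If $x'$ has no prefix in $C$, then $\Delta=\infty$ and we call the collision an ***overflow***.

**Trimming.** The flow just described is the ***retaining*** variant. In the ***trimming*** variant, all unread coordinates and their momenta are redrawn from their prior laws immediately before and after each collision of a read coordinate. This amounts to discarding coordinates when they cease to be read and drawing new ones on demand.

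**Extend.** An overflow is a moment at which NP-HMC would extend the state. Draw an infinite sequence from $\nu$, together with independent momenta. Run every level $n\ge\tau(x)$ from these data, using the same infinite sequence of random numbers for the $k$-th redraw at all levels. Until its first overflow, level $n$ agrees with the first $n$ coordinates of every higher level.

**Definition 4.** The ***dimension*** $N_T$ of the trajectory is the least $n\ge\tau(x)$ such that level $n$ has no overflow in $[0,T]$, or $\infty$ if there is none. The flow ***explodes*** if $\mathbb P(N_T=\infty)>0$ for some $T>0$. We write $M_T$ for the supremum of the trace lengths visited in $[0,T]$ by any level before its first overflow.

Let $\mathbb P_n$ be the law of the level-$n$ flow started from $B_n$. Then
$$o_n(T):=\mathbb P(N_T>n)=u_n+(1-u_n)\,\mathbb P_n(\text{overflow in }[0,T]).\tag{1}$$
Both variants preserve $B_n$ (Lemma 13), so
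$$o_n(kT)\le k\,o_n(T)\qquad(k=1,2,\dots).\tag{2}$$
Hence a flow that explodes does so with positive probability in every interval $[0,T]$.

*Remark 5.* (i) The construction also covers Gaussian seeds that are read through their sign. With Gaussian momentum and the force of the prior, such a seed is a harmonic oscillator. Its phase is uniform, its energy is exponential, and it meets the wall every $\pi$ units of time (Pakman and Paninski, 2013). After rescaling time, this is our flow for fair coins; nothing below depends on the speed of $\Phi$.

(ii) Plain NP-HMC ignores jumps in $w$ until its acceptance step. With prior-preserving motion and step size $\epsilon$, its seeds therefore move freely, and it uses $\max_{j\epsilon\le T}\tau(x(j\epsilon))$ coordinates. This number is at most the dimension $N_T$ of the unweighted retaining flow. It converges to $N_T$ almost surely as $\epsilon\to0$, because each letter is piecewise constant in time. Applied to the prior, our results thus describe whether the dimension stays bounded as the step size shrinks.

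## 4 Explosion

We state the three main theorems and outline their proofs. The full proofs are in Appendices A–D.

**Comparison with Poisson clocks.** Let $x^{i,+}$ and $x^{i,-}$ be obtained from $x$ by moving letter $i$ to the next and to the previous arc. The level-$n$ ***Poisson sampler*** is the Markov process $z$ that follows $\Phi$ and makes a jump of type $i$ at rate
$$r_i(z):=1/\lambda_{x_i}.$$
At such a jump it proposes $x'=x^{i,\pm}$ with a uniformly random sign, and accepts with probability $\min\{1,w(x',y)/w(x,y)\}$. Overflows are defined as before. In the trimming variant, if $i$ is read, the unread coordinates are redrawn before and after the jump.

We denote the jump kernel by $K_i$ and the law of the sampler started from $\pi_n$ by $\mathbb P_n^*$. We define $o_n^*(T)$ by the last expression in (1), with $\mathbb P_n^*$ in place of $\mathbb P_n$. The sampler is stationary, so $o_n^*$ also satisfies (2).

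**Theorem 6.** *For either variant, every level $n$, every $T\le\lambda/2$ and every $f\in L^2(\pi_n)$,*
$$0.31\,\mathbb E_n^*\big(f(z_T)-f(z_0)\big)^2\ \le\ \mathbb E_n\big(f(z_T)-f(z_0)\big)^2\ \le\ 2.08\,\mathbb E_n^*\big(f(z_T)-f(z_0)\big)^2.$$
*The same two inequalities hold for the probability of an overflow in $[0,T]$, and for the probability that $x$ visits a given subset of $A^n$ during $[0,T]$.*

The expected number of collisions grows with $n$, so the theorem cannot be proved by making the two processes agree with high probability. Instead we show that, given the current state, the collision intensities of the flow have the Poisson rates as their means and are uncorrelated. Their fluctuations then add in $L^2$, and the sum is controlled by the Dirichlet form.

*Remark 7.* Suppose the flow does not explode. Letting $n\to\infty$ shows that one iteration, which draws momenta, runs the flow and returns the trace, preserves the posterior, with or without trimming. For $T\le\lambda/2$, its Dirichlet form, and hence its spectral gap, lies within the factors $0.31$ and $2.08$ of that of the Poisson sampler. For discrete models with trimming, the latter is a continuous-time form of lightweight Metropolis–Hastings (Wingate et al., 2011). Some restriction on $T$ is needed: in the unweighted retaining flow, every seed returns to its start at time $1$.

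**Capacity.** For a function $f$ of finitely many letters, put
$$\Gamma(f):=\sum_{i\ge1}\sum_{\pm}\int\frac1{2\lambda_{x_i}}\min\Big\{1,\frac{w(x^{i,\pm},y)}{w(x,y)}\Big\}\big(f(x^{i,\pm})-f(x)\big)^2\,\mathrm d\nu .\tag{3}$$
A ***cutoff*** is a $[0,1]$-valued function of finitely many letters that equals $1$ on every diverging sequence. By compactness of $A^{\mathbb N}$, it equals $1$ on $\{\tau>m\}$ for some $m$. A ***branch cutoff*** is a cutoff that, for each branch, is constant on the sequences extending that branch.

Let $\operatorname{cap}$ be the infimum of $\nu(f^2)+\Gamma(f)$ over cutoffs, and let $\operatorname{cap}_{\rm tr}$ be the infimum over branch cutoffs. Clearly $\operatorname{cap}\le\operatorname{cap}_{\rm tr}$.

**Theorem 8.** *If $\operatorname{cap}=0$, the retaining flow does not explode. If $\operatorname{cap}_{\rm tr}=0$, the trimming flow does not explode. For discrete models, both converses hold.*

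In particular, if the retaining flow of a discrete model explodes, then so does its trimming flow.

**Integral test.** Counting expected entries into $\{\tau>n\}$ rules out explosion only if $\liminf_n nu_n=0$. A cutoff that rises gradually over many scales does better, and gives the exact threshold. With $1/0=\infty$, put
$$S_m:=\sum_{k=1}^m\frac1{k(k+1)u_k}.$$

**Theorem 9.** *(i) If $\sum_n1/(n^2u_n)=\infty$, then neither flow explodes. Moreover, for every model, either variant and all $m\ge1$, $T>0$,*
$$\mathbb P(M_T>m)\le\frac{51\,\lceil2T/\lambda\rceil}{S_m}.$$

*(ii) Let $(b_n)$ be positive and non-increasing, with $\sum_n1/(n^2b_n)<\infty$. Then there is an unweighted fair-coin model with $u_n\le b_n$ for all large $n$, for which both flows explode.*

For example, if $u_n=O(n^{-\alpha})$ with $\alpha>1$, then $\mathbb P(M_T>m)=O(m^{1-\alpha})$. This loss of one power is attained below.

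## 5 Examples

The first three examples are unweighted models. The two propositions are proved in Appendix D.

**Geometric distribution.** Tossing a biased coin until it shows heads gives an exponential tail. Neither flow explodes, and the same holds after adding any observations that leave the mean trace length finite.

**Parity programs.** Given positive integers $\ell_1,\ell_2,\dots$, toss fair coins in blocks of these lengths:

```
for j in 1, 2, 3, ...:
  if sum(flip() for _ in range(l[j])) % 2 == 1: return j
```

The output is geometric, whatever the block lengths. Lemma 17 shows that the retaining flow satisfies
$$\mathbb P\big(M_{1/4}>\ell_1+\dots+\ell_j\big)\ \ge\ \Big(2+\sum_{k\le j}2^k/\ell_k\Big)^{-1}.\tag{4}$$

For $\ell_j=j2^j$ we have $u_n\asymp(\log n)/n$, and neither flow explodes. For $\ell_j=j^22^j$ we have $u_n\asymp(\log n)^2/n$, and both flows explode. For $\ell_j=\lceil2^{j/\alpha}\rceil$ with $\alpha>1$, we have $u_n\asymp n^{-\alpha}$, and the retaining flow has $\mathbb P(M_{1/4}>m)\asymp m^{1-\alpha}$.

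The same family shows that forgetting coordinates can make a trajectory need infinitely many of them.

**Proposition 10.** *Let $\ell_j=1$ for odd $j$ and $\ell_j=3^j$ for even $j$. Then the trimming flow explodes, but the retaining flow does not.*

**Random walk.** A pedestrian starts at $1$ and takes unit steps until reaching $0$. Given fair signs $x_i$, the $k$-th step can be programmed as $x_k$ ("left or right") or as $x_1\cdots x_k$ ("turn or continue"). The two programs give the same law to the walk, and both have $u_n\asymp n^{-1/2}$.

**Proposition 11.** *Neither flow explodes for "left or right". Both flows explode for "turn or continue".*

Thus, when the integral test fails, explosion can depend on how the program is written.

**Tests on real samples.** Let $b_n\in(0,1]$ decrease to zero, as fast as we like. Consider the program that draws a seed $q_1$ and, after $n$ samples, draws another exactly when $\operatorname{dist}(q_1,0)<b_n/2$. Its tail is $b_n$. Yet a freely moving seed passes through $0$ during $[0,T]$ with probability $\min\{T,1\}$. So Theorem 9 has no analogue for unrestricted branching.

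## 6 Related Work and Conclusion

Mak et al. (2022) generalise NP-HMC to involutive samplers. LazyHMC (Crăciun et al., 2026) works with infinite sequences of seeds and moves the unvisited ones by a prior-preserving rotation. These works concern the correctness of discretised samplers. To our knowledge, the dimension of the continuous trajectory has not been studied.

Our collision rule is due to Pakman and Paninski (2013), Afshar and Domke (2015) and Nishimura et al. (2020). The view of seeds as clocks is due to Zhou (2020). Barboni et al. (2026) compare a different discrete Hamiltonian dynamics with a reversible process, in terms of asymptotic variance and relaxation time.

For fair coins without trimming, Theorem 6 compares updates drawn without and with replacement. Recht and Ré (2012) studied this comparison for matrix products, and Li and Sun (2026) recently proved a dimension-free bound for randomly permuted coordinate descent. Theorem 6 is two-sided and holds for every observable. It also covers hitting probabilities, interleaved Hamiltonian motion, and clocks that are reset by the state.

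Exceptional times for Poisson dynamics were studied by Häggström et al. (1997) and Benjamini et al. (2003), and our second-moment argument is the standard one in that field. Benjamini et al. showed that the "left or right" walk is recurrent at all times. Prigent and Roberts (2020) showed that the "turn or continue" walk is not, and the second half of Proposition 11 uses their theorem.

Capacity criteria are classical for reversible Markov processes (Fukushima et al., 2011). We use the forward–backward martingale decomposition of Lyons and Zheng (1988), and a test function in the spirit of Nash-Williams (1959). What we add is the transfer of these methods to Hamiltonian trajectories, and a sharp test that depends only on the trace length.

### Conclusion

For discretely branching programs, divergence of $\sum_n1/(n^2u_n)$ is the sharp tail condition that keeps a nonparametric trajectory finite-dimensional. Our results concern exact dynamics started from the posterior. We have proved that zero capacity is necessary only for discrete models.

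When the test fails, the slicing device of Walker (2007) gives a safe sampler. Draw a bound $n\ge\tau$ with probability $\tau/(n(n+1))$. Given $n$, the trace has the level-$n$ posterior for the weight $\tau w$. Running that level's flow always terminates and preserves the posterior, by Lemmas 12 and 13.

## A The Truncated Flow

Fix a level $n$ and either variant. We repeatedly use that whether coordinate $i$ is read depends only on $x_1,\dots,x_{i-1}$. Simultaneous collisions have probability zero and may be processed in order of index.

### A.1 Invariant Distribution

**Lemma 12.** *The number of collisions in a bounded time interval is bounded by a deterministic constant.*

*Proof.* It suffices to treat an interval shorter than $\lambda$. After a collision, a seed must traverse a whole arc before it collides again, unless it is redrawn.

Let $k_i$ be the number of collisions of coordinate $i$ while it is read. Between consecutive collisions of read coordinates with index less than $i$, coordinate $i$ is either unread throughout, or read throughout and never redrawn. Hence $k_i\le1+\sum_{j<i}k_j$. This bounds the number of read collisions, and so the number of redraws. Each coordinate collides at most once between consecutive redraws. ∎

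**Lemma 13.** *The flow preserves $B_n$.*

*Proof.* Let $F_i^-$ be the finite measure on states in which $q_i$ is arriving at a wall. It has the density of $B_n$, taken on the side of arrival, with respect to counting measure on the walls and Lebesgue measure in the other variables. Define $F_i^+$ likewise for states in which $q_i$ is departing from a wall.

We claim that a collision maps $F_i^-$ to $F_i^+$. Fix the wall and all variables except $p_i$. Let $U_1,U_2\in(-\infty,\infty]$ be the values of $-\log w$ on the two sides. An arriving or departing state is described by its side $k$ and the energy $H=U_k+|p_i|>U_k$. Both measures have the same density in these variables, proportional to $e^{-H}$. The collision keeps $H$, swaps the sides if $H>\max\{U_1,U_2\}$, and keeps the side otherwise. This proves the claim for the retaining variant.

For trimming, note that the collision preserves the event $\{i\le\tau\}$. On this event, under $F_i^\pm$, the unread coordinates have their prior laws given the read ones. Redrawing them therefore preserves $F_i^\pm$, and the claim follows.

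Now run the flow from $B_n$ for a short time $\delta$. The motion between collisions preserves volume and the Boltzmann density. It therefore carries $B_n$, restricted to states with no wall within distance $\delta$ ahead of any seed, onto $B_n$ restricted to states with no wall within distance $\delta$ behind any seed.

Seeds have unit speed. So, up to mass $O(\delta^2)$, the remaining initial states are obtained from $\sum_i\mathrm dr\otimes F_i^-$, $0<r<\delta$, by running backwards for time $r$. Up to the same error, $B_n$ on the remaining final states is obtained from $\sum_i\mathrm dr\otimes F_i^+$ by running forwards for time $\delta-r$. Each error comes from a second seed, possibly redrawn, lying within $\delta$ of a wall. This has conditional probability $O(\delta)$, because seeds are uniform on their arcs given the letters.

By the claim, the law at time $\delta$ is within $O(\delta^2)$ of $B_n$ in total variation. Markov kernels contract total variation, so for every $k$ the error at time $s$ is at most $k\cdot O(s^2/k^2)$. Hence it is zero. ∎

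For the Poisson sampler, the measure
$$\pi_n(\mathrm dz)\,r_i(z)\,K_i(z,\mathrm dz')\quad\text{is symmetric.}\tag{5}$$
Indeed, $r_i$ cancels the prior probability of letter $i$, and the Metropolis rule leaves the factor $\min\{w(x,y),w(x',y)\}$. Trimming composes this kernel on both sides with conditional expectation given the read coordinates. That operator is self-adjoint and commutes with multiplication by $r_i\mathbf 1\{i\le\tau\}$, so symmetry is preserved. The measure on pairs in (3) is symmetric for the same reason as in the retaining case.

We can realise the sampler by applying the kernel $I+\lambda r_i(K_i-I)$ at the times of a Poisson process of rate $1/\lambda$, independently for each $i$. These kernels are reversible by (5). Hence the sampler is stationary, and its time reversal is the same sampler with $\Phi_{-s}$ in place of $\Phi_s$.

### A.2 Collision Intensities

Let $a_i(s)\le s$ be the time since coordinate $i$ was last drawn, counting the initial draw. Call the coordinate *fresh* if it has not collided since then. For $s<\lambda$, put
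$$h_i(s):=\frac{\lambda_{x_i}}{\lambda_{x_i}-a_i(s)}\,\mathbf 1\{i\text{ is fresh at time }s\}.$$
Let $\mathcal F_s$ record the path of $z$ up to time $s$, together with the times, indices and outcomes of all collisions so far. It does not record the seeds or their momenta.

**Lemma 14.** *Under $\mathbb P_n$ and for $s<\lambda$, jumps of $z$ of type $i$ have $\mathcal F_s$-intensity $h_i(s)\,r_i(z_s)K_i(z_s,\mathrm dz')$. Moreover, for $i\ne j$,*
$$0\le h_i(s)\le\frac\lambda{\lambda-s},\qquad \mathbb E_n[h_i(s)\mid z_s]=1,\qquad \mathbb E_n[h_i(s)h_j(s)\mid z_s]=1.\tag{6}$$

*Proof.* Let $\theta_i(s)$ be the distance from seed $i$ to the wall ahead of it. When a coordinate is drawn, its direction, its energy $|p_i|$ and $\theta_i$ are independent given its letter. They are, respectively, a uniform sign, standard exponential, and uniform on $(0,\lambda_{x_i})$.

Until it collides, a seed affects the rest of the system only through its letter. Hence, given $\mathcal F_s$, the fresh seeds are independent, with the same laws of direction and energy, and with $\theta_i(s)$ uniform on $(0,\lambda_{x_i}-a_i(s))$. A seed that is not fresh has $\theta_i(s)\ge\lambda-s$.

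The collision intensity is therefore $h_ir_i$. An exponential energy exceeds $\Delta$ with probability $\min\{1,e^{-\Delta}\}$, so the jump kernel is $K_i$. The bound on $h_i$ is immediate.

Take $0<\delta<\lambda-s$ and a set $I$ of indices. The description above gives
$$\mathbb P_n\big(\theta_i(s)<\delta\text{ for all }i\in I\mid\mathcal F_s\big)=\prod_{i\in I}\delta\,r_i(z_s)h_i(s).$$
By Lemma 13, the same probability conditioned only on $z_s$ is $\prod_{i\in I}\delta\,r_i(z_s)$. Thus $\mathbb E_n[\prod_{i\in I}h_i(s)\mid z_s]=1$. ∎

## B Proof of the Comparison Theorem

For bounded measurable $g$, put
$$L_ig(z):=r_i(z)\int\big(g(z')-g(z)\big)K_i(z,\mathrm dz'),\qquad L:=\sum_{i\le n}L_i,$$
$$\Gamma_n(g):=\sum_{i\le n}\iint\big(g(z')-g(z)\big)^2r_i(z)K_i(z,\mathrm dz')\,\pi_n(\mathrm dz).$$
Since $r_i\le1/\lambda$, Jensen's inequality gives
$$\sum_i\pi_n\big((L_ig)^2\big)\le\Gamma_n(g)/\lambda.\tag{7}$$

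**Lemma 15.** *Let $T<\lambda$. Let $D$ and $D^*$ be the mean squares of $f(z_T)-f(z_0)$ under $\mathbb P_n$ and $\mathbb P_n^*$. Then*
$$\big|\sqrt D-\sqrt{D^*}\big|\le\kappa\sqrt{D^*},\qquad\kappa^2:=-\log(1-T/\lambda)-T/\lambda.$$

*Proof.* Both quadratic forms are continuous on $L^2(\pi_n)$, so we may take $f$ bounded. Let $g_s(z)$ be the expectation of $f$ after running the Poisson sampler from $z$ for time $T-s$. The operator $L$ is bounded, and Duhamel's formula gives
$$g_s(z)=f(\Phi_{T-s}z)+\int_s^T(Lg_t)(\Phi_{t-s}z)\,\mathrm dt.$$
Hence, for either process, $s\mapsto g_s(z_s)$ is absolutely continuous between jumps, with derivative $-Lg_s(z_s)$.

Let $X$ be the sum of the jumps of $g_s(z_s)$ on $[0,T]$, minus its compensator. For the flow, Lemma 14 gives
$$f(z_T)-f(z_0)=(g_0-f)(z_0)+X+R,\qquad R:=\int_0^T\sum_i\big(h_i(s)-1\big)L_ig_s(z_s)\,\mathrm ds.\tag{8}$$
The Poisson sampler satisfies the same identity with $h_i=1$ and $R=0$.

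In both cases $X$ is the terminal value of a martingale started at zero, so it is orthogonal to functions of $z_0$. Also, $z_s$ has law $\pi_n$ and $\mathbb E[h_i(s)\mid z_s]=1$. Thus in both cases
$$\mathbb EX^2=\int_0^T\Gamma_n(g_s)\,\mathrm ds=:V.$$
The sum of the first two terms in (8) therefore has the same mean square for both processes, namely
$$\pi_n\big((g_0-f)^2\big)+V=D^*.$$
It remains to show that $\|R\|\le\kappa\sqrt V$.

By (6), the variables $h_i(s)-1$ are centred and uncorrelated given $z_s$, with variances at most $s/(\lambda-s)$. Together with (7), this gives
$$\Big\|\sum_i\big(h_i(s)-1\big)L_ig_s(z_s)\Big\|^2\le\frac{s}{\lambda(\lambda-s)}\,\Gamma_n(g_s).$$
The Minkowski and Cauchy–Schwarz inequalities now yield
$$\|R\|^2\le V\int_0^T\frac{s\,\mathrm ds}{\lambda(\lambda-s)}=\kappa^2V.\qquad∎$$

*Proof of Theorem 6.* For $T\le\lambda/2$ we have $\kappa^2\le\log2-\frac12$, so $\kappa<0.44$. Hence $(1-\kappa)^2>0.31$ and $(1+\kappa)^2<2.08$, which proves the first assertion.

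For overflows, attach to each process an independent uniform sign $\sigma$, and redraw it at every overflow. At each time this sign is uniform and independent of the unmarked process. So the marked processes have marginal law $\pi_n\otimes\mathrm{Unif}\{\pm1\}$, share their jump kernels, and still satisfy (6). These are the only properties used in Lemma 15. Apply it to $f=\sigma$, noting that
$$\mathbb E(\sigma_T-\sigma_0)^2=2\,\mathbb P(\text{overflow in }[0,T]).$$

For a set $G\subseteq A^n$, redraw $\sigma$ instead at every jump that ends in $G$, and take $f=\sigma\mathbf 1\{x\notin G\}$. For either process, the mean square increment of $f$ is
$$2\,\mathbb P(x\text{ starts outside }G\text{ and visits }G\text{ by time }T).$$
Adding the common probability of starting in $G$ preserves both inequalities. ∎

## C Proof of the Explosion Criteria

### C.1 Capacity

**Lemma 16.** *Let $T=\lambda/2$. Let $f$ be a cutoff equal to $1$ on $\{\tau>m\}$, and suppose in the trimming variant that it is a branch cutoff. For all large $n$,*
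$$(1-u_n)\,\mathbb P_n^*\big(\tau>m\text{ at some time in }[0,T]\big)\le\Big(\sqrt{\nu(f^2)}+\tfrac52\sqrt{T\,\Gamma(f)}\Big)^2.$$

*Proof.* Take $n$ so large that $f$ depends only on the first $n$ letters. Then $(1-u_n)\Gamma_n(f)$ is the part of (3) in which both sequences have $\tau\le n$. This also holds with trimming, because redraws preserve $\pi_n$ and do not change a branch cutoff. Thus
$$(1-u_n)\Gamma_n(f)\le\Gamma(f),\qquad(1-u_n)\pi_n(f^2)\le\nu(f^2).$$

The function $f$ is constant along $\Phi$. By the description of the time reversal following (5), the processes
$$X_s=f(z_s)-f(z_0)-\int_0^sLf(z_t)\,\mathrm dt,\qquad \hat X_s=f(z_{T-s})-f(z_T)-\int_{T-s}^TLf(z_t)\,\mathrm dt$$
are martingales in the forward and backward filtrations, respectively. Each has terminal variance $T\,\Gamma_n(f)$, and
$$2\big(f(z_s)-f(z_0)\big)=X_s-\hat X_T+\hat X_{T-s}.$$
Doob's inequality gives
$$\Big\|\sup_{s\le T}f(z_s)\Big\|\le\sqrt{\pi_n(f^2)}+\tfrac52\sqrt{T\,\Gamma_n(f)}.$$
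On the event in the statement, the supremum equals $1$. ∎

*Proof of Theorem 8.* Suppose the relevant capacity is zero, and take $f$, $m$ and $T$ as in Lemma 16. An overflow from a state with $\tau\le m$ must be caused by a coordinate $i\le m$. By stationarity, $(1-u_n)$ times the expected number of such overflows in the Poisson sampler is at most
$$\frac T\lambda\sum_{i\le m}\nu\big(\tau(x^{i,+})>n\text{ or }\tau(x^{i,-})>n\big).$$
The laws of $x^{i,\pm}$ are absolutely continuous with respect to the prior. By Assumption 3, the sum therefore tends to zero as $n\to\infty$, and so does $u_n$.

Hence $\limsup_no_n^*(T)$ is at most the bound in Lemma 16. That bound is arbitrarily small for suitable $f$. By Theorem 6, $o_n(T)\to0$, so the flow does not explode.

Conversely, suppose the model is discrete and the flow does not explode. By Theorem 6 and (2), $o_n^*(T)\to0$ for every $T$. The letters of the retaining Poisson sampler form a finite Markov chain, and so does the branch of the trimming sampler. Let $\zeta$ be the first overflow time. Define $f_n(x):=\mathbb E^*[e^{-\zeta}\mid x(0)=x]$ on $\{\tau\le n\}$, and $f_n:=1$ elsewhere.

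Then $f_n$ is a cutoff, and a branch cutoff in the trimming variant. Since $\nu(f_n)\le o_n^*(T)+e^{-T}$ for every $T$, we have $\nu(f_n)\to0$.

Let $k(x)$ be the overflow rate. Conditioning on the first jump gives
$$f_n=Lf_n+k\,(1-f_n)\qquad\text{on }\{\tau\le n\}.$$
Multiply by $1-f_n$, integrate, and use (5). This yields
$$\nu\big(f_n(1-f_n)\big)=\tfrac12(1-u_n)\Gamma_n(f_n)+\int_{\{\tau\le n\}}k\,(1-f_n)^2\,\mathrm d\nu\ \ge\ \tfrac12\Gamma(f_n).$$
For the inequality, note that (3) counts moves between $\{\tau\le n\}$ and its complement once in each direction, with equal weights, and that the outward rate is at most the overflow rate. In the trimming variant both rates are averaged over the unread letters.

Thus $\nu(f_n^2)+\Gamma(f_n)\le2\nu(f_n)\to0$. ∎

### C.2 Integral Test

*Proof of Theorem 9(i).* If $u_m=0$, then no branch is longer than $m$ and $N_T\le m$, so both assertions are trivial. Otherwise put
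$$\beta_k:=\frac1{k(k+1)u_kS_m}\quad(1\le k\le m),\qquad f:=\sum_{k\le m}\beta_k\mathbf 1\{\tau>k\}.$$
The $\beta_k$ sum to $1$, so $f$ is a branch cutoff equal to $1$ on $\{\tau>m\}$. Define
$$E:=\sum_{k,l\le m}\beta_k\beta_l\min\{k,l\}\,u_{\max\{k,l\}}.$$
Then $\nu(f^2)\le E$, and
$$E\le2\sum_{k\le m}k\beta_k\sum_{l=k}^m\beta_lu_l=\frac2{S_m}\sum_{k\le m}k\beta_k\sum_{l=k}^m\frac1{l(l+1)}\le\frac2{S_m}.$$

Changing letter $i$ does not affect the event $\{\tau>k\}$ for $k<i$. Therefore
$$f(x)-f(x^{i,\pm})\le\sum_{k=i}^m\beta_k\mathbf 1\{\tau(x)>k\}.$$
By symmetry, (3) is twice the contribution of the moves that decrease $f$. Hence
$$\Gamma(f)\le\frac2\lambda\sum_{i\le m}\nu\Big(\Big(\sum_{k=i}^m\beta_k\mathbf 1\{\tau>k\}\Big)^2\Big)=\frac{2E}\lambda.$$
If $S_m\to\infty$, both capacities vanish, and Theorem 8 applies.

For the quantitative bound, first take $T=\lambda/2$. The right side of Lemma 16 is at most $(7/2)^2E\le24.5/S_m$. By Theorem 6,
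$$\mathbb P(M_T>m)\le\liminf_n\,(1-u_n)\,\mathbb P_n\big(\tau>m\text{ at some time in }[0,T]\big)\le\frac{51}{S_m}.$$
For general $T$, apply a union bound over $\lceil2T/\lambda\rceil$ intervals to the stationary level-$n$ flow. ∎

## D Examples

All models in this section are unweighted and use fair coins. Writing $x^i$ for $x$ with coin $i$ reversed, (3) becomes
$$\Gamma(f)=2\sum_i\mathbb E\big(f(x^i)-f(x)\big)^2.$$

### D.1 Parity Programs

**Lemma 17.** *The retaining flow of a parity program satisfies (4). If $\sum_k2^k/\ell_k<\infty$, both flows explode.*

*Proof.* Each level of the retaining flow follows the free motion of the seeds until it overflows. Under free motion, the values of a coin at two times $r\le1/4$ apart have correlation $1-4r\in[0,e^{-4r}]$. So block $k$ is even at both times with probability at most $(1+e^{-4\ell_kr})/4$, independently of the other blocks.

Let $T=1/4$. Let $Y$ be the amount of time in $[0,T]$ during which the first $j$ blocks are all even. Then $\mathbb EY=2^{-j}T$. Expanding the product according to its largest index gives
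$$\prod_{k\le j}(1+e^{-4\ell_kr})\le1+\sum_{k\le j}2^{k-1}e^{-4\ell_kr},$$
and hence
$$\mathbb EY^2\le4^{-j}\cdot2T\Big(T+\sum_{k\le j}\frac{2^{k-1}}{4\ell_k}\Big).$$
If $Y>0$, then $M_T>\ell_1+\dots+\ell_j$. The inequality $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$ now gives (4).

If the series converges, the retaining flow explodes, because $N_T\ge M_T$. By Theorem 8, so does the trimming flow. ∎

*Proof of Theorem 9(ii).* Replacing $b_n$ by $\min\{b_n,n^{-1/2}\}$, we may assume that $b_n\to0$. Let $m_j$ be the number of $n\ge1$ with $b_n\ge2^{1-j}$. If $n>m_j$, then $2^j<2/b_n$. Hence
$$\sum_j\frac{2^j}{m_j+1}\le\sum_j2^j\sum_{n>m_j}\frac1{n^2}\le\sum_n\frac4{n^2b_n}<\infty.$$
In particular, $m_j/2^j\to\infty$. Put
$$\ell_j:=\Big\lceil\tfrac14\min_{k\ge j}\,(2/3)^{k-j}(m_k+1)\Big\rceil.$$
Then
$$\sum_j\frac{2^j}{\ell_j}\le4\sum_k\frac{2^k}{m_k+1}\sum_{j\le k}(3/4)^{k-j}<\infty,$$
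so both flows explode by Lemma 17.

Let $n_j=\ell_1+\dots+\ell_j$. For large $j$ we have $n_j\le\frac34(m_j+1)+j\le m_j$. For such $j$ and $n_{j-1}\le n<n_j$, it follows that $u_n=2^{1-j}\le b_n$. ∎

*Proof of Proposition 10.* Let $f$ be the indicator that the first $k$ blocks of length one are all even. This is a cutoff, with $\nu(f^2)=2^{-k}$ and $\Gamma(f)=4k2^{-k}$. Hence $\operatorname{cap}=0$.

Now let $f$ be a branch cutoff, and let $\bar f_j$ be its mean given that the program returns $j$. Then $\bar f_j=1$ for large $j$. The program returns $j+2$ with probability $2^{-j-2}$. Given this event, reversing a fixed coin in block $j$ produces a uniformly random branch that returns $j$. By Jensen's inequality,
$$\Gamma(f)\ge\frac12\sum_{j\text{ even}}(3/2)^j\,(\bar f_{j+2}-\bar f_j)^2.$$
The Cauchy–Schwarz inequality gives $(1-\bar f_2)^2\le\frac85\Gamma(f)$. Also $\bar f_2^{\,2}\le4\nu(f^2)$. It follows that $\operatorname{cap}_{\rm tr}\ge(4+\frac85)^{-1}>0$. Theorem 8 completes the proof. ∎

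### D.2 Random Walk

*Proof of Proposition 11.* For "left or right", let $W_n=1+x_1+\dots+x_n$ and $F_n=\mathbf 1\{\tau>n\}$. The branch cutoff $F_n$ is increasing in each sign, so $\mathbb P(F_n(x^i)\ne F_n(x))=2\,\mathbb E[x_iF_n]$. Optional stopping gives $\mathbb E[W_nF_n]=1$. Hence
$$\Gamma(F_n)=4\,\mathbb E[(W_n-1)F_n]\le4.$$

For $m<n$, the associated bilinear form satisfies $|\Gamma(F_m,F_n)|\le4mu_n$, since only the first $m$ coins contribute. Choose $n_1<n_2<\cdots$ growing so fast that $\sum_{j\ne k}|\Gamma(F_{n_j},F_{n_k})|\le1$. The branch cutoffs $f_J=J^{-1}\sum_{j\le J}F_{n_j}$ then satisfy
$$\Gamma(f_J)\le\frac{4J+1}{J^2}\to0,\qquad\nu(f_J^2)\le\frac1J\sum_{j\le J}u_{n_j}\to0.$$
So both capacities vanish.

For "turn or continue", we use the following theorem of Prigent and Roberts (2020). If independent fair signs $x_i(t)$ are resampled at the times of independent Poisson processes of a common rate, then almost surely there is a time $t$ at which
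$$Z_n(t):=\sum_{k\le n}x_1(t)\cdots x_k(t)\to+\infty\qquad(n\to\infty).$$
Consequently there are positive integers $T$ and $b$ such that, with positive probability, $\inf_nZ_n(t)>-b$ for some $t\le T$.

Apply this to the signs $x_{b+1},x_{b+2},\dots$. Independently and with positive probability, $x_1,\dots,x_b$ all equal $+1$ throughout $[0,T]$. On the intersection of these events, the program diverges on $x(t)$ for some $t\le T$.

Up to its first overflow, each level of the retaining Poisson sampler follows exactly these dynamics, with resampling rate $4$. Therefore $\inf_no_n^*(T)>0$. By (2) and Theorem 6, the retaining flow explodes. By Theorem 8, so does the trimming flow. ∎
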